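# Error Floors of Stateless, Time-Invariant Voting in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning via plurality vote (FedVote), clients upload binary weights, and only the vote counts pass from one round to the next. We ask how accurate this design can become if the local training rule is chosen optimally. We consider all coordinatewise rules that are the same for every client and round, keep no other state, and use independent coins. The criterion is the excess loss per weight of the binary model, averaged over rounds, on a quadratic problem with weak signals. For $M$ clients, $n$ fresh samples per client and round, and $K\le e^M$ rounds, the minimax risk is of order $1/\sqrt{nMK}+1/(M\sqrt n)$. The floor $1/(M\sqrt n)$ persists for all $K$ if ballot probabilities stay bounded away from zero and one, whereas classical finite-memory theory gives only $1/(M^2n)$. For $n=1$ and unrestricted ballot probabilities, we determine the risk for every $K$. The floor can then be lowered by any factor $s$ up to order $M$, but doing so takes $\exp(Ms^{\Theta(s)})$ rounds.

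## I. Introduction

Federated learning lets clients train a common model without pooling their data, at the price of repeated communication. Yue, Jin, Wong, and Dai [1] proposed FedVote to lower this price. Each client trains locally, rounds its weights to $\pm1$ at random, and uploads the result. The server counts the votes, and the next round starts from these counts.

The convergence bound in [1] contains a quantization term that is not shown to vanish. A better normalization function or local optimizer might remove the effect of quantization on the deployed binary model. Rounding variance does not rule this out, since a count can settle at a unanimous and correct vote. The count's limited range gives a stronger obstruction: the theorem of Hellman and Cover [2] yields a steady-state error floor of order $1/(M^2n)$.

In this paper, we show that the floor is the square root of this value unless training lasts exponentially many rounds. Our results concern rules that are stateless, anonymous, time-invariant, and coordinatewise. The risk is averaged over rounds and measured on a quadratic test problem. Our contributions are the following.

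1. We prove that every such rule has risk $\Omega(1/\sqrt{nMK}+1/(M\sqrt n))$ when $K\le e^M$. With ballot probabilities bounded away from zero and one, this holds for all $K$. A simple variant of FedVote attains the bound.
2. For $n=1$, we find the minimax risk for all $M$ and $K$, up to absolute constants. It stays at order $1/M$ from $K=M$ to $K=e^M$, and then decreases extremely slowly to $1/M^2$.
3. We prove a sensitivity inequality for Markov chains with binomial transitions. It gives both lower bounds and requires no monotonicity or smoothness of the rule.

## II. Related Work

The closest results concern testing with finite memory, surveyed in [3]. Hellman and Cover [2] bounded the steady-state error of a time-invariant machine using its number of states and the likelihood ratios of its input. A vote count has $M+1$ states and receives $Mn$ samples per round, which gives the floor $1/(M^2n)$. The perturbation bounds of O'Cinneide [4] and of Owen and Horowitz [5] also pay for each affected state. We use the overlap between binomial distributions to avoid this factor. Our ladder construction borrows rarely exited states from [2] and nested time scales from [5]. Time-varying machines can be much more powerful [6], [7], and we do not treat them.

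A barrier at $1/M$ is familiar for particular dynamics. Kimura's fixation formula [8] shows that selection much weaker than $1/M$ has little effect in a population of size $M$. Doerr and Zheng [9] quantified this genetic drift for estimation-of-distribution algorithms. We allow the next ballot to depend on the current count in an arbitrary way. To our knowledge, neither the barrier nor the cost of crossing it was known in this generality.

In quantized learning, Li et al. [10] showed that training with stochastic rounding does not concentrate on minimizers as the step size shrinks. Paz et al. [11] proved that majority vote is a minimax-optimal robust binary aggregator. D'Archivio and Vacus [12] bounded the speed at which memoryless agents spread an opinion held by a source. These works do not determine how much statistical evidence a sequence of votes can accumulate.

## III. Preliminaries

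Logarithms are natural, and $x_+=\max(x,0)$. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $\asymp$ for equality up to such constants.

### A. Learning Problem

A sample $\mathbf z\in\{-1,1\}^d$ has independent entries and unknown mean $\boldsymbol\mu$. The objective is $f(\mathbf w)=\frac12\mathbb E\|\mathbf w-\mathbf z\|_2^2$. It is smooth and strongly convex with bounded gradient noise, so Assumptions 1, 2, and 4 of [1] hold. In each round, each of $M$ honest clients draws $n$ fresh samples. Thus $n$ is the batch size times the number of local steps.

As in [1], the target is the best binary model $\mathbf w^*$. For binary $\mathbf w$,
$$f(\mathbf w)-f(\mathbf w^*)=2\sum_{i=1}^d|\mu_i|\,\mathbb 1(w_i\mu_i<0).$$
Like the convergence theorem in [1], we average over rounds. If $\mathbf w^{(k)}$ is the binary model after round $k$, the *risk* is
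$$\mathcal R=\sup_{\|\boldsymbol\mu\|_\infty\le 1/(2\sqrt n)}\ \frac1{Kd}\sum_{k=1}^K\mathbb E\big[f(\mathbf w^{(k)})-f(\mathbf w^*)\big].$$
In this range of $\boldsymbol\mu$, one client cannot reliably determine a weight from one round of data.

### B. Voting Rules

A *voting rule* specifies three objects for each coordinate:

- an initial count $Y_0\in\{0,\dots,M\}$;
- a ballot function $\pi:\{0,\dots,M\}\times\{-1,1\}^n\to[0,1]$;
- a read-out function $\psi:\{0,\dots,M\}\to[0,1]$.

In round $k$, each client independently votes $+1$ with probability $\pi(Y_{k-1},z_1,\dots,z_n)$, where $z_1,\dots,z_n$ are its samples in that coordinate. Otherwise it votes $-1$. The number of $+1$ votes is $Y_k$, and the deployed weight $w^{(k)}$ equals $+1$ with probability $\psi(Y_k)$. All three objects may be tuned to $M$, $n$, and $K$. From now on, we drop the coordinate index.

## IV. Proposed Voting Rules

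### A. Clipped Sign Vote

Let $x_k=2Y_k/M-1$ and $b=\frac14\sqrt{\min(1,K/M)}$. Let $\operatorname{clip}$ denote projection onto $[-b,b]$. Each client computes
$$\widetilde w=\operatorname{clip}(x_{k-1})+\tfrac12\operatorname{sign}(z_1+\dots+z_n),$$
with $\operatorname{sign}(0)=0$, and votes $+1$ with probability $(1+\widetilde w)/2$. The read-out is the plurality vote, and $Y_0$ is arbitrary. This keeps FedVote's rounding and aggregation and changes only the local step.

**Lemma 1.** *The clipped sign vote has ballot probabilities in $[1/8,7/8]$, and for all $M,n,K$,*
$$\mathcal R\le\frac C{\sqrt n}\Big(\frac1{\sqrt{MK}}+\frac1M\Big).$$

The proof is in Appendix A.

### B. Ladder Vote

Let $n=1$ and fix an integer $1\le s\le M/4$. Set
$$g=\Big\lfloor\frac M{2s+2}\Big\rfloor,\qquad \lambda=48s^2,\qquad \epsilon_j=\exp(-\lambda^{s-j})\quad(0\le j<s).$$
The *incumbent* is $-1$ if the count is at most $M/2$, and $+1$ otherwise. The count is on *rung* $j\in\{1,\dots,s\}$ if exactly $jg$ of its votes oppose the incumbent. All other counts are on rung $0$.

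On rung $j<s$, a client whose sample disagrees with the incumbent votes against it with probability $\epsilon_j$. All remaining votes go to the incumbent. On rung $s$, everyone votes against it. The read-out is the incumbent, and $Y_0=0$.

The probabilities are spaced so that climbing every rung is much likelier than skipping one. Replacing the incumbent therefore typically takes $g+2g+\dots+sg\asymp Ms$ dissenting samples.

**Lemma 2.** *If $n=1$ and $\log K\ge4M(48s^2)^s$, the ladder vote has $\mathcal R\le C/(Ms)$.*

The proof is in Appendix B.

## V. Analysis of Voting Rules

### A. Assumptions

**Assumption 1.** The protocol is a voting rule as defined in Section III-B.

On our objective, FedVote with unweighted voting (Option I in [1]) satisfies Assumption 1. This holds for any normalization function, clipping threshold, and number of local steps, provided that the learning rate does not depend on the round. Byzantine-FedVote stores reputations and is not covered.

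**Assumption 2.** The ballot functions take values in $[p_0,1-p_0]$.

We allow $p_0=0$, which makes the assumption vacuous, and then read $\log(1/p_0)$ as $+\infty$. For the normalization $\varphi(h)=\tanh(ah)$, Assumption 3 of [1] gives $a(1-\widetilde w^2)\ge c_1$ for a parameter $c_1>0$. It therefore implies Assumption 2 with $p_0=c_1/(4a)$.

### B. Sensitivity of the Vote

Let $\mathbb E_\theta$ denote expectation when $Y$ is binomial with $M$ trials and log-odds $\theta$. For $u:\{0,\dots,M\}\to[0,1]$ and $a\in\mathbb R$, define
$$U(\theta)=\mathbb E_\theta u(Y),\qquad T_a(\theta)=\mathbb E_\theta|u(Y)-a|-|U(\theta)-a|\ge0.$$
A finite measure $G$ on $\mathbb R$ is *admissible* for $u$ if $\int T_a\,dG\le1$ for every $a$.

In our application, $u(y)$ is the probability of eventually reporting $+1$ from count $y$, and $G$ records how often each log-odds value is used. Admissibility is then a discrete form of Tanaka's bound on the local time of a bounded martingale.

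**Lemma 3.** *Fix a coordinate of a voting rule and $|\mu|\le1/2$. Let $N$ be an independent geometric variable on $\{1,2,\dots\}$ with mean $K$, and let $F(\mu)=\mathbb P(w^{(N)}=1)$. For each count $v$ with $p_v=\mathbb E\pi(v,z_1,\dots,z_n)\in(0,1)$, let $\theta_v$ be the log-odds of $p_v$. Then there are a function $u$ and an admissible measure $G$ of mass at most $K$, supported on the points $\theta_v$, such that*
$$|F'(\mu)|\le4\int\min\big\{n,\sqrt{n(1+|\theta|)}\big\}\,|U'(\theta)|\,dG(\theta).$$

Since $U'(\theta)=\operatorname{Cov}_\theta(u(Y),Y)$, we have $|U'(\theta)|\le M\,T_{U(\theta)}(\theta)$. Each of the at most $M+1$ atoms of $G$ thus contributes at most $M$, so
$$\int|U'|\,dG\le M(M+1).\tag{1}$$
This is the Hellman–Cover scaling. Our main technical result improves it.

**Lemma 4.** *Let $G$ be admissible for $u$, and let $R\ge1$. Suppose either that $G$ is supported on $[-R,R]$, or that $G$ has mass at most $K$ and $R=1+(\log K)/M$. Then, for every positive integer $s$ with $(s+1)^s\ge R$,*
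$$\int|U'|\,dG\le CMs,\qquad\int\sqrt{1+|\theta|}\,|U'|\,dG\le CM\sqrt R.$$

The proof follows the mean absolute difference of two independent copies of $u(Y)$ as $\theta$ varies. After normalization, its logarithm is convex with slope between $1$ and $2M$. Most of the sensitivity can be charged to increases in this slope or in the binomial mean, which total $O(M)$. Lemmas 3 and 4 are proved in Appendices C and D.

### C. Minimax Risk

**Theorem 1.** *Under Assumptions 1 and 2, let $R=1+\min\{(\log K)/M,\ \log(1/p_0)\}$. Then*
$$\mathcal R\ge\frac c{\sqrt n}\Big(\frac1{\sqrt{MK}}+\frac1{M\sqrt R}\Big).$$
*In particular, for $K\le e^M$, the minimax risk over voting rules satisfies*
$$\inf\mathcal R\asymp\frac1{\sqrt{nMK}}+\frac1{M\sqrt n}.$$
*The same rate holds for all $K$ among rules with a fixed $p_0\in(0,1/8]$, with constants depending on $p_0$.*

**Theorem 2.** *Let $n=1$, and let $s_*$ be the least positive integer with $(s_*+1)^{s_*}\ge1+(\log K)/M$. For all $M$ and $K$, the minimax risk over all voting rules satisfies*
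$$\inf\mathcal R\asymp\frac1{\sqrt{MK}}+\frac1{M\min(s_*,M)}.$$

Both theorems are proved in Appendix E.

**Remark 1.** For large $R=1+(\log K)/M$, we have $s_*\asymp\log R/\log\log R$. So the Hellman–Cover floor $1/M^2$ is attainable when $n=1$, but only once $\log\log K$ is of order $M\log M$. In particular, Theorem 1 cannot hold with $R$ replaced by a constant.

**Remark 2.** If $p_0>0$, the count has a positive transition matrix, so its law converges. The two hard instances in the proof can then be chosen independently of $K$. Hence the floor $c/(M\sqrt{n(1+\log(1/p_0))})$ also applies to the limiting excess loss per weight of the last iterate.

**Remark 3.** Suppose instead that clients send the signs of their gradients at the origin, as in sign-based gradient compression [13], and the server keeps a running sum. With ties broken at random, the uplink is still one bit per weight. Hoeffding's inequality and (2) below give risk $O(1/\sqrt{nMK})$. On this problem, gradient quantization with server memory thus beats every voting rule by a factor of order $\sqrt{K/M}$ for $M\le K\le e^M$. This limits the advantage of model quantization argued for in [1].

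## VI. Conclusion

We have determined how far FedVote can be improved on a quadratic problem by changing its local rule while keeping it stateless, anonymous, time-invariant, and coordinatewise. The best rule gains from additional rounds until $K$ is of order $M$. It then gains no more than a constant factor up to $K=e^M$. Substantial improvement within that horizon requires dropping one of the restrictions, for example by giving the server memory.

## Appendix: Missing Proofs

### A. Proof of Lemma 1

The range of ballot probabilities follows from $|\widetilde w|\le3/4$. By symmetry, let $\mu>0$. Put $\Sigma=z_1+\dots+z_n$ and $\delta=\frac12\mathbb E\operatorname{sign}\Sigma$. Conditioning on $|\Sigma|$ gives $2\delta=\mathbb E\tanh(|\Sigma|\operatorname{artanh}\mu)$. Since $\mu\sqrt n\le1/2$, we have $\mathbb E\Sigma^2\ge n$ and $\mathbb E\Sigma^4\le Cn^2$. The Paley–Zygmund inequality gives $\mathbb P(|\Sigma|\ge\sqrt n/2)\ge c$, so
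$$\delta\ge c\mu\sqrt n.\tag{2}$$

Write $x_{k+1}=\operatorname{clip}(x_k)+\delta+\xi_k$. Given the past, $\xi_k$ is centered with variance at most $1/M$. If $\delta\ge2b$, Chebyshev's inequality gives
$$\mathbb P(x_{k+1}\le0)\le\frac4{M\delta^2}\le\frac2{M\delta b}.$$

If $\delta<2b$, we use a second-moment argument in the style of Kingman [14]. Let $W_k=b-\operatorname{clip}(x_k)\in[0,2b]$. Then $W_{k+1}\le|(W_k-\delta)_+-\xi_k|$, so
$$\mathbb EW_{k+1}^2\le\mathbb E(W_k-\delta)_+^2+\frac1M\le\mathbb EW_k^2-\frac{\delta b}2\,\mathbb P(x_k\le0)+\frac1M.$$
The last step uses $W^2-(W-\delta)_+^2\ge W\min(\delta,W)$ and the fact that $W_k\ge b$ when $x_k\le0$.

Summing over $k$, we obtain in both cases
$$\frac1K\sum_{k=1}^K\mathbb P(x_k\le0)\le\frac1\delta\Big(\frac{8b}K+\frac2{Mb}\Big).$$
Multiplying by $2\mu$ and using (2) and the value of $b$ proves the lemma. ∎

### B. Proof of Lemma 2

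Let $0<\mu\le1/2$. The argument for negative $\mu$ is the same. There is one ladder for each incumbent, and we label a ladder by the sign to which it leads. Define
$$t_j^\pm=\mathbb P\big(\operatorname{Bin}(M,\epsilon_j(1\pm\mu)/2)=(j+1)g\big),\qquad\Gamma_j^\pm=\prod_{i<j}t_i^\pm.$$
Thus $t_j^\pm$ is the probability of climbing from rung $j$ to rung $j+1$. Since $g\ge M/(8s)\ge2M\epsilon_j$,
$$\log(t_j^+/t_j^-)\ge2\mu(j+1)g-2\mu M\epsilon_j\ge\mu(j+1)g.$$
Summing over $j$ gives
$$\Gamma_s^-/\Gamma_s^+\le e^{-\mu Ms/16}.\tag{3}$$

*Skips are negligible.* We have $t_j^\pm\ge8^{-M}\epsilon_j^{(j+1)g}$. From rung $j<s$, the probability of at least $y$ dissenting votes is at most $2^M\epsilon_j^y$. For $y\ge g$ this is at most $e^{-M}$, because $g\lambda\ge6sM$.

A *skip* from rung $j<s$ is a round with at least $(j+2)g$ dissenting votes. Its probability is at most $\sigma_j=2^M\epsilon_j^{(j+2)g}$, and
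$$\frac{\Gamma_j^\pm\sigma_j}{\Gamma_s^-}\le16^{Ms}\epsilon_j^g\prod_{j<i<s}\epsilon_i^{-M}\le\exp\big(M\lambda^{s-j-1}(3s-6s+2)\big)\le e^{-M}.\tag{4}$$
Since $(s+1)g\le M/2$, a change of incumbent from any rung $j<s$ is a skip.

*Occupation of the rungs.* We claim that, in every round, rung $j$ of ladder $\pm$ has probability at most $(1+1/s)^j\Gamma_j^\pm\le3\Gamma_j^\pm$. This is clear at time $0$, and always for $j=0$. By induction on time, the arrivals at rung $j\ge1$ are bounded as follows:

- climbs from rung $j-1$ contribute at most $(1+1/s)^{j-1}\Gamma_j^\pm$;
- moves from rungs $j,\dots,s-1$ of the same ladder contribute at most $3se^{-M}\Gamma_j^\pm$;
- skips from either ladder contribute at most $6se^{-M}\Gamma_s^-\le6se^{-M}\Gamma_j^\pm$, by (4).

Rung $s$ always leads to rung $0$ of the other ladder. As $9se^{-M}\le1/s$, the claim follows.

*Counting changes of incumbent.* By the claim and (4), the incumbent changes to $-1$ in a given round with probability at most $4\Gamma_s^-$. Let $r_k$ be the probability of rung $0$ of ladder $+$ at time $k$. The incumbent changes to $+1$ at time $k+s+1$ with probability at least $r_k\Gamma_s^+$. Changes alternate in direction and $K+s+1\le2K$, so
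$$\Gamma_s^+\sum_{k=1}^Kr_k\le1+8K\Gamma_s^-.$$
Moreover, $\Gamma_s^+\ge\exp(-3M\lambda^s)\ge e^M/K$. The other rungs of ladder $+$ have total probability at most $3se^{-M}$. By (3), the average probability of a wrong incumbent is at most $8e^{-\mu Ms/16}+4se^{-M}$. Multiplying by $2\mu$ gives $\mathcal R\le C/(Ms)$. ∎

### C. Proof of Lemma 3

Let $P$ be the transition matrix of the count, and let $\gamma=1/K$. Put
$$V=\big(\mathrm{Id}-(1-\gamma)P\big)^{-1},\qquad u=\gamma V\psi,\qquad G_v=V_{Y_0,v}.$$
Then $u$ takes values in $[0,1]$, and $\sum_vG_v=K$. Also $F=(Pu)(Y_0)$ and $u=\gamma\psi+(1-\gamma)Pu$. Let $G$ place mass $G_v$ at $\theta_v$ whenever $0<p_v<1$.

Fix $a$ and let $r=|Pu-a|$, entrywise. Convexity gives $|u-a|\le\gamma|\psi-a|+(1-\gamma)r$. Therefore
$$\begin{aligned}
\int T_a\,dG&\le\big[V(P|u-a|-r)\big](Y_0)\\
&\le\big[\gamma VP|\psi-a|\big](Y_0)-r(Y_0)\\
&=\mathbb E|\psi(Y_N)-a|-|F-a|\le1,
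\end{aligned}$$
so $G$ is admissible.

The derivative of $PV$ in $\mu$ is $VP'V$. Rows of $P$ with $p_v\in\{0,1\}$ do not depend on $\mu$. Hence
$$F'(\mu)=\sum_{v:\,0<p_v<1}G_v\,\theta_v'(\mu)\,U'(\theta_v).$$

It remains to bound $\theta_v'=p_v'/(p_v(1-p_v))$. By symmetry, suppose that $p_v\le1/2$. We have $p_v'=\mathbb E[\pi Z]$, where $Z=\sum_{l=1}^n(z_l-\mu)/(1-\mu^2)$. Since $|Z|\le2n$, we get $|\theta_v'|\le4n$.

Hoeffding's lemma gives $\mathbb Ee^{tZ}\le e^{nt^2}$. Jensen's inequality under the density $\pi/p_v$ then gives $\exp(tp_v'/p_v)\le e^{nt^2}/p_v$ for all real $t$. Optimizing $t$ yields $|p_v'|/p_v\le2\sqrt{n\log(1/p_v)}$. As $\log(1/p_v)\le1+|\theta_v|$, the lemma follows. ∎

### D. Proof of Lemma 4

We may assume that $u$ is not constant. Let $A(\theta)=M\log(1+e^\theta)$, so that $A'(\theta)=\mathbb E_\theta Y$. Let $Y'$ be an independent copy of $Y$, put $S=Y+Y'$, and define
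$$D(\theta)=\mathbb E_\theta|u(Y)-u(Y')|,\qquad\Psi=\log D+2A.$$
Let $Q_\theta$ be the law of $(Y,Y')$ reweighted by $|u(Y)-u(Y')|/D(\theta)$. Since
$$e^{\Psi(\theta)}=\sum_{y,y'}\binom My\binom M{y'}|u(y)-u(y')|\,e^{\theta(y+y')},$$
the laws $Q_\theta$ form an exponential family with statistic $S$ and log-partition function $\Psi$. Thus $\Psi$ is convex, and $\Psi'=\mathbb E_{Q_\theta}S\in[1,2M]$.

For an interval $I$, let $\nu(I)$ be the increase of $\Psi'+2A'$ across $I$. Then $\nu(\mathbb R)\le4M$, and $D'/D=\Psi'-2A'$ varies by at most $\nu(I)$ on $I$. The reflection $(Y,\theta)\mapsto(M-Y,-\theta)$ preserves this setting. We first prove a local estimate.

**Lemma 5.** *Let $I=[\alpha,\beta]$ and $\rho=1/|I|+\nu(I)$. Let $\Delta$ be the value of $|D'/D|$ at some point of $I$.*

*(a) On $I$, $|U'|\le64(\rho+\Delta)D$.*

*(b) $\int_ID\,dG\le C(\rho+\Delta)|I|$.*

*(c) Suppose that $\Delta\ge16\rho$, and that some $t\ge56\rho|I|/\Delta$ satisfies $A'(\beta+t)-A'(\alpha-t)\le\Delta/8$. Then $\int_ID\,dG\le8$.*

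*Proof.* Fix $\theta\in I$. Let $X$ be either $S-\Psi'(\theta)$ under $Q_\theta$, or $Y-A'(\theta)$ under the binomial law. Put $r=|I|/2$ and choose a sign with $\theta\pm r\in I$. Convexity of the log-partition function gives $\mathbb Ee^{\pm rX}\le e^{r\nu(I)}$. Since $X$ is centered, Jensen's inequality gives
$$\mathbb E|X|=2\mathbb E(\pm X)_+\le\frac2r\log\big(1+e^{r\nu(I)}\big)\le3\rho.\tag{5}$$

(a) Let $a$ be a median of $u(Y)$, and fix $y$. The event $|u(y)-u(Y')|\ge|u(y)-a|$ has probability at least $1/2$. By (5), the event $|Y'-A'|\le12\rho$ has probability at least $3/4$. On their intersection, which has probability at least $1/4$,
$$|u(y)-a|\,|y-A'|\le|u(y)-u(Y')|\,\big(|y+Y'-2A'|+12\rho\big).$$
Since $U'=\mathbb E_\theta[(u(Y)-a)(Y-A')]$, averaging over $y$ gives
$$|U'|\le4D\,\mathbb E_{Q_\theta}\big[|S-2A'|+12\rho\big]\le4D(\Delta+16\rho).$$
The last step uses (5) and $|\Psi'-2A'|\le\Delta+\rho$.

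(b) Split $I$ into $\lceil1024(\rho+\Delta)|I|\rceil$ equal pieces. On each piece, $D$ varies by a factor of at most $2$. Let $a$ be the value of $U$ at one point of the piece. By (a), $|U-a|\le D/8$ throughout the piece, so
$$T_a\ge\mathbb E_\theta|u(Y)-U|-2|U-a|\ge D/2-D/4.$$
By admissibility, each piece contributes at most $4$. Since $\rho|I|\ge1$, this proves (b).

(c) The hypothesis forces $D'$ to have one sign on $I$. By reflection, assume that it is positive. Then $D'/D\ge\Delta-\rho\ge(\rho+\Delta)/2$, so (a) gives $|U'|\le128D'$. With $a=U(\alpha)$ and $B=128D(\beta)$, it follows that $|U-a|\le B$ on $I$. Consequently,
$$T_{a+B}(\theta)+T_{a-B}(\theta)=2\mathbb E_\theta\big(|u(Y)-a|-B\big)_+.$$

Let $\ell=\Psi'(\beta)-7\rho$ and $\mathcal E=\{S\ge\ell\}$. Since $\Psi'(\theta)\ge\ell+6\rho$, (5) gives $Q_\theta(\mathcal E)\ge1/2$. By the triangle inequality,
$$\frac{D(\theta)}2\le\mathbb E_\theta\big[|u(Y)-u(Y')|\mathbb 1_{\mathcal E}\big]\le2B\,\mathbb P_\theta(\mathcal E)+T_{a+B}(\theta)+T_{a-B}(\theta).\tag{6}$$
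The Chernoff bound and the convexity of $\Psi$ give, respectively,
$$\begin{aligned}
\log\mathbb P_\theta(\mathcal E)&\le-(\beta+t-\theta)\ell+2A(\beta+t)-2A(\theta),\\
\log\frac{D(\beta)}{D(\theta)}&\le(\beta-\theta)\Psi'(\beta)-2A(\beta)+2A(\theta).
\end{aligned}$$
Also $\ell\ge2A'(\beta)+\Delta-8\rho\ge2A'(\beta+t)+\Delta/4$. Adding the two bounds and using the convexity of $A$, we find
$$\log\frac{D(\beta)\,\mathbb P_\theta(\mathcal E)}{D(\theta)}\le7\rho|I|-\frac{t\Delta}4\le-7\rho|I|\le-7.$$
Since $e^{-7}<1/1024$, we have $2B\,\mathbb P_\theta(\mathcal E)\le D(\theta)/4$. Now (6) gives $D\le4(T_{a+B}+T_{a-B})$ on $I$, and admissibility proves (c). ∎

We now prove Lemma 4. By reflection, it suffices to integrate over $\theta\le0$.

*Step 1: Restricting the range.* Under the support hypothesis, let $\Theta=[-R,0]$. Under the mass hypothesis, let
$$\Theta=\{\theta\le0:\Psi(\theta)\ge-2\log(KM)\}.$$
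As $\Psi'\ge1$, this set is empty or a bounded interval ending at $0$.

In the latter case, consider $\theta\le0$ outside $\Theta$. Then $D\le(KM)^{-2}$, and also $D\le2\mathbb P_\theta(Y\ne0)\le2Me^\theta$. Taking the geometric mean gives $|U'|\le MD\le\sqrt{2M}\,e^{\theta/2}/K$. Such points contribute at most $C\sqrt M$ to either integral. For $\theta\in\Theta$, convexity gives $|\theta|\Psi'(\theta)\le\Psi(0)-\Psi(\theta)\le4MR$.

Since $\Psi'\le2M$ and $A'(\theta)\le Me^\theta$, under either hypothesis we obtain
$$\Psi'(\theta)+2A'(\theta)\le CM\min\Big\{1,\frac R{1+|\theta|}\Big\}\qquad(\theta\in\Theta).\tag{7}$$

*Step 2: Partitioning the range.* Set $\varepsilon=1/400$. Call $\beta\le0$ *far* if $|\beta|\ge800$ and $\Psi'(\beta)\ge16Me^{\beta/2}$, and *near* otherwise.

Starting from $\beta=0$, put $\Delta=|D'(\beta)/D(\beta)|$ and extend $I=[\alpha,\beta]$ to the left. Stop as soon as
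$$\nu(I)=\max\{1/|I|,\ \varepsilon\Delta/s\},\tag{8}$$
or as soon as $|I|$ reaches its limit. The limit is $1$ for near $\beta$ and $s|\beta|$ for far $\beta$. Repeat from $\alpha$ as long as the right endpoint lies in $\Theta$. Every interval has length at least $1/(4M)$, so finitely many cover $\Theta$. Each satisfies (8) with "$\le$" in place of "$=$".

We claim that $\int_ID\,dG\le C$ for every interval. If $\varepsilon\Delta|I|\le1$, then $(\rho+\Delta)|I|\le2+1/\varepsilon$, and Lemma 5(b) applies. Otherwise $\rho\le2\varepsilon\Delta$, and we check the remaining conditions of Lemma 5(c).

- For near $\beta$, take $t=|I|\le1$, so that $t\ge56\rho|I|/\Delta$. Since $|(\log A'')'|\le1$, the increase of $A'$ across $[\alpha-t,\beta+t]$ is at most $(1+2e)\nu(I)/2\le\Delta/8$.
- For far $\beta$, take $t=|\beta|/2$. Here $\Delta=\Psi'(\beta)-2A'(\beta)\ge\Psi'(\beta)/2\ge1/2$, so $\varepsilon\Delta|\beta|\ge1$. Hence $\rho|I|\le2\varepsilon\Delta|\beta|\le t\Delta/56$. Also $A'(\beta+t)\le Me^{\beta/2}\le\Delta/8$.

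This proves the claim. Together with Lemma 5(a), it gives
$$\int_I|U'|\,dG\le C\big(1/|I|+\Delta\big).$$

*Step 3: Summing.* There are three kinds of intervals.

1. An interval satisfying (8) contributes at most $Cs\,\nu(I)$. These total at most $CMs$.
2. A near interval of full length contributes at most $C(1+\Delta)\le C(\Psi'(\beta)+A'(\beta))\le CMe^{\beta/2}$. Their right endpoints are at least $1$ apart, so these total at most $CM$.
3. A far interval of full length contributes at most $C\Psi'(\beta)$. From one such interval to the next, $|\beta|$ grows by a factor of at least $s+1$. By (7), these total at most $CM\sum_{j\ge0}\min\{1,R(s+1)^{-j}\}\le CMs$.

This proves the first bound.

For the second bound, run Step 2 with $s=1$. That step did not use the condition relating $s$ to $R$. Now $1+|\theta|\le2(1+|\beta|)$ on each interval. Intervals of the second kind still total at most $CM$ with the weight included.

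Group the other intervals according to $2^j\le1+|\beta|<2^{j+1}$. By (7), those of the first kind in group $j$ have total $\nu$-mass at most $CM\min\{1,R2^{-j}\}$. The group contains at most two intervals of the third kind, and their values of $\Psi'(\beta)$ obey the same bound. The weighted total is therefore at most
$$CM\sum_{j\ge0}2^{j/2}\min\{1,R2^{-j}\}\le CM\sqrt R.\qquad∎$$

### E. Proof of Theorems 1 and 2

Suppose that $|F'(\mu)|\le\Lambda$ for every coordinate and all $|\mu|\le1/2$, where $\Lambda\ge\sqrt n$. Set $\mu_0=1/(10\Lambda)$, and let $\boldsymbol\mu=\pm\mu_0\mathbf 1$ with equal probability. For a fixed coordinate, let $e_k$ be the resulting probability that $w^{(k)}$ has the wrong sign. Then
$$\mathbb Ee_N=\tfrac12\big(1-F(\mu_0)+F(-\mu_0)\big)\ge0.4.$$
Since $\mathbb P(N=k)\le1/K$ and $\mathbb P(N>K)\le1/e$, we get $\frac1K\sum_{k=1}^Ke_k\ge0.4-1/e>0.03$. A wrong sign costs $2\mu_0$, so
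$$\mathcal R\ge c/\Lambda.\tag{9}$$

The samples in the first $k$ rounds have Fisher information $kMn/(1-\mu^2)$. The Cauchy–Schwarz inequality and $\mathbb E\sqrt N\le\sqrt K$ therefore allow $\Lambda=2\sqrt{nMK}$.

For Theorem 1, Assumption 2 gives $|\theta_v|\le\log(1/p_0)$, so one of the two hypotheses of Lemma 4 holds with the stated $R$. Lemma 3 and the second bound of Lemma 4 allow $\Lambda=CM\sqrt{nR}$. Applying (9) with both choices of $\Lambda$ proves the lower bound. Lemma 1 gives the matching upper bounds.

For Theorem 2, Lemma 3, the first bound of Lemma 4, and (1) allow $\Lambda=CM\bar s$, where $\bar s=\min(s_*,M)$. Again (9) proves the lower bound.

If $\bar s<8$, Lemma 1 gives the upper bound. Otherwise let $s=\lfloor\bar s/4\rfloor\ge2$. By the minimality of $s_*$,
$$1+\frac{\log K}M>s_*^{\,s_*-1}\ge(4s)^{4s-1}\ge8(64s^3)^s\ge1+4(48s^2)^s.$$
Lemma 2 now gives $\mathcal R\le C/(M\bar s)$. ∎
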